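\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algpseudocode}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\range}{range}

\begin{document}
\begin{center}
\large\bf Coordinate Descent for MCP/SCAD Always Converges, and Generically Its Sparse Limits Are Local Minimizers Approached at an Exact Linear Rate
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
Cyclic coordinate descent (CD) is a standard solver for MCP/SCAD penalized least squares. It is known to converge linearly to a critical point if its iterates have an accumulation point. We remove this assumption and give an explicit rate that does not depend on the response, the regularization parameter or the initial point. We then determine the nature of the limit and the exact rate. For any fixed initial point and almost all data with $n\ge3$ observations, the limit is a strict local minimizer, unless it interpolates the data with more than $n$ nonzero coefficients. If this minimizer has at least two nonzero coefficients, the error after $k$ sweeps lies between two positive multiples of $\varrho^k$, where $\varrho\in(0,1)$ is the spectral radius of a Gauss--Seidel matrix on the support. The statement on local minimality also holds for every fixed design in general position, for almost every response and concavity parameter. The algorithm is neither damped nor randomized.

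\section{Introduction}
Consider the linear model
\begin{equation}
b=Ax^{\dagger}+\xi,
\end{equation}
in which a sparse vector $x^\dagger\in\R^p$ is observed through a design matrix $A\in\R^{n\times p}$ with noise $\xi\in\R^n$. The columns $A_1,\dots,A_p$ of $A$ have unit Euclidean norm, and $p$ may exceed $n$. The Lasso \cite{tib96} estimates $x^\dagger$ by a convex program, at the price of shrinking large coefficients. The SCAD penalty \cite{fanli} and the MCP \cite{zhang} avoid this shrinkage and lead to the nonconvex problem
\begin{equation}\label{model}
\min_{x\in\R^p}F(x)=\frac12\|Ax-b\|^2+\sum_{i=1}^p\rho(x_i).
\end{equation}
Both penalties can be written as
\begin{equation}
\rho(t)=\int_0^{|t|}\bigl(\lambda-\gamma(u-\omega)_+\bigr)_+\,\mathrm du,
\end{equation}
where $\lambda>0$ is the regularization parameter. Table \ref{tab} gives $\gamma$ and $\omega$ in terms of $\lambda$ and the usual concavity parameter $\tau$. In both cases $0<\gamma<1$, and $\rho(t)$ equals a constant $\rho_\infty$ for $|t|\ge\lambda\tau$. In particular, $F$ is not coercive when $p>n$.

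\begin{table}[ht]
\centering
\caption{Parameters of the two penalties}\label{tab}
\begin{tabular}{llll}
\hline
penalty & $\gamma$ & $\omega$ & $\rho_\infty$\\ \hline
MCP $(\tau>1)$ & $1/\tau$ & $0$ & $\lambda^2\tau/2$\\
SCAD $(\tau>2)$ & $1/(\tau-1)$ & $\lambda$ & $\lambda^2(\tau+1)/2$\\ \hline
\end{tabular}
\end{table}

Coordinate descent (CD) for \eqref{model} was developed in \cite{bh,mfh}. Jiao, Li, Liu and Lu \cite{jlll} proved that it converges linearly to a critical point, provided that the iterates have an accumulation point. They used the Kurdyka--{\L}ojasiewicz framework of \cite{abs,lipong}, and left the removal of this proviso as an open question. Zhao, Liu and Zhang \cite{zlz} analyzed a pathwise variant under sparse eigenvalue conditions.

Finer results need assumptions on the unknown limit. For convex penalties, Klopfenstein et al.\ \cite{klop} bounded the local rate from above by a spectral radius and observed numerically that the bound is sharp. For a class of penalties containing MCP and SCAD, Bertrand et al.\ \cite{skglm} proved support identification, assuming convergence to a nondegenerate critical point. They also obtained a local rate for an accelerated variant, assuming in addition that the penalty is smooth on the support of the limit and that the restricted Hessian is positive definite.

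A critical point need not be a local minimizer. Lee et al.\ \cite{lee} showed that coordinate gradient descent with short steps on a smooth function avoids strict saddles from almost every initial point. Their argument needs an iteration map with invertible Jacobian, which exact coordinate minimization does not have, and it says nothing about a prescribed start such as $x^0=0$. Almost sure avoidance from a fixed start is studied in \cite{escape} for a different, soft-thresholding method. Boundedness of CD and local minimality of its cluster points are asserted for a related loss in \cite[Theorem 3]{linlv}. For \eqref{model}, Example \ref{ex} below shows that local minimality cannot hold for all data.

In this paper we strengthen the theorem of \cite{jlll} in three ways, without changing the algorithm.
\begin{itemize}
\item Theorem \ref{T1} gives linear convergence for all data, with an explicit rate depending only on $A$ and $\gamma$. This answers the question in \cite{jlll}.
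\item Theorem \ref{T2} is the main result. For any fixed start and almost every $(A,b)$, a limit with at most $n$ nonzero entries is a strict local minimizer. It satisfies the assumptions on the limit made in \cite{skglm}, and the spectral radius bounds the error from below as well as from above. The proof rests on an irreducibility property of the Gauss--Seidel characteristic polynomial.
\item Theorem \ref{T3} proves the statement on local minimality for every fixed design that satisfies an explicit general position condition.
\end{itemize}

Section 2 contains the algorithm, the auxiliary results and the three theorems. Section 3 concludes.

\section{Convergence analysis of CD}

\subsection{Coordinate descent}
In sweep $k$, minimizing $F$ over the $i$th coordinate amounts to minimizing $f_i(t)=\frac12(t-c_i^k)^2+\rho(t)$, where
\begin{equation}\label{cik}
c_i^k=A_i^T\Bigl(b-\sum_{j<i}x_j^{k+1}A_j-\sum_{j>i}x_j^kA_j\Bigr).
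\end{equation}
Since $\rho(t)+\gamma t^2/2$ is convex, $f_i$ is $(1-\gamma)$-strongly convex. Its minimizer is $\mathcal T(c_i^k)$, with the continuous thresholding function
\begin{equation}\label{thr}
\mathcal T(c)=\begin{cases}
0,&|c|\le\lambda,\\
c-\lambda\sgn c,&\lambda<|c|\le\lambda+\omega,\\
\dfrac{c-(\lambda+\gamma\omega)\sgn c}{1-\gamma},&\lambda+\omega<|c|\le\lambda\tau,\\
c,&|c|>\lambda\tau.
\end{cases}
\end{equation}

\begin{algorithm}[H]
\caption{Coordinate Descent}\label{alg}
\begin{algorithmic}
\State Input: $x^0\in\R^p$, $\lambda$, $\tau$
\For{$k=0,1,2,\dots$}
\State For $i=1,\dots,p$ in turn, compute $c_i^k$ by \eqref{cik} and set $x_i^{k+1}=\mathcal T(c_i^k)$.
\EndFor
\end{algorithmic}
\end{algorithm}

From now on, $\{x^k\}$ is the sequence generated by Algorithm \ref{alg}.

\subsection{Preliminaries on critical points}
We write $\partial F$ for the limiting subdifferential and $e_i$ for the standard basis vectors. With $r=b-Ax$, the point $x$ is critical, that is, $0\in\partial F(x)$, if and only if
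\begin{equation}\label{crit}
A_i^Tr=\rho'(x_i)\ \text{ when }x_i\ne0,\qquad |A_i^Tr|\le\lambda\ \text{ when }x_i=0.
\end{equation}
Equivalently, no coordinate update changes $x$. Let $U$ be the strictly upper triangular part of $A^TA$. We first recall two estimates from \cite{jlll}.

\begin{Proposition}\label{descent}
For every $k$,
\[
F(x^k)-F(x^{k+1})\ge\frac{1-\gamma}{2}\|x^{k+1}-x^k\|^2,\qquad
U(x^{k+1}-x^k)\in\partial F(x^{k+1}).
\]
\end{Proposition}
\begin{proof}
The inequality follows from the strong convexity of each $f_i$. For the inclusion, add $A_i^T(Ax^{k+1}-b)$ to both sides of $c_i^k-x_i^{k+1}\in\partial\rho(x_i^{k+1})$.
\end{proof}

Next we label the quadratic pieces of $F$.

\begin{Definition}
A \textbf{pattern} is a triple $P=(S,E,s)$ with $E\subseteq S\subseteq\{1,\dots,p\}$, $s\in\{-1,0,1\}^S$, and $s_i\neq0$ for $i\in E$. We set
\[
H_P=A_S^TA_S-\gamma I_E,\qquad g_P=A_S^Tb-\lambda s-\gamma\omega I_Es,
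\]
where $A_S$ consists of the columns indexed by $S$, and $I_E$ is the diagonal matrix on $\R^S$ with ones on $E$ and zeros elsewhere. The \textbf{pattern of} $x$ is given by
\[
S=\{i:x_i\neq0\},\quad E=\{i:\omega<|x_i|<\lambda\tau\},\quad
s_i=\sgn(x_i)\mathbf 1_{\{|x_i|<\lambda\tau\}}.
\]
\end{Definition}

There are finitely many patterns. For each $P$ there is a constant $C_P$ such that all $x$ with pattern $P$ satisfy
\begin{equation}\label{piece}
\begin{gathered}
F(x)=\tfrac12x_S^TH_Px_S-g_P^Tx_S+C_P,\\
d_S=H_Px_S-g_P\quad\text{for all }d\in\partial F(x).
\end{gathered}
\end{equation}

\begin{Definition}
A critical point $x$ with support $S$ and residual $r$ is \textbf{regular} if $|x_i|\notin\{\omega,\lambda\tau\}$ for $i\in S$ and $|A_i^Tr|<\lambda$ for $i\notin S$. It is \textbf{saturated} if $Ax=b$, $|S|>n$, and $|x_i|\ge\lambda\tau$ for all $i\in S$.
\end{Definition}

A saturated point has $F(x)=|S|\rho_\infty\ge(n+1)\rho_\infty$. A regular saturated point is a local minimizer of $F$, because it locally minimizes every term in \eqref{model}.

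The following condition is modeled on the one used for the Lasso in \cite{tib13}. Every matrix of full column rank satisfies it.

\begin{Definition}
The matrix $A$ is in \textbf{general position} if, for every $z\in\R^n\setminus\{0\}$, the columns $A_i$ with $A_i^Tz\in\{-1,0,1\}$ are linearly independent.
\end{Definition}

``Almost every $A$'' refers to the product of the surface measures on $(\mathbb S^{n-1})^p$. For $b$ and $\tau$ we use Lebesgue measure.

\begin{Proposition}\label{dich}
Fix $\lambda$, and consider the property that every critical point, with pattern $P=(S,E,s)$, is of one of two types:
\begin{enumerate}[(I)]
\item it is regular, $A_{S\setminus E}$ has independent columns, and $H_P$ is nonsingular;
\item it is saturated, and is a limit of regular saturated points with support $S$.
\end{enumerate}
If $n\ge2$ and $\tau$ is fixed, this property holds for almost every $(A,b)$. If $A$ is fixed and in general position, it holds for almost every $(\tau,b)$.
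\end{Proposition}
\begin{proof}
Suppose first that $A$ is in general position and that
\begin{equation}\label{N}
H_P\text{ is nonsingular whenever }A_{S\setminus E}\text{ has independent columns.}
\end{equation}
We show that the property holds for all $b$ outside finitely many affine hyperplanes. Let $x$ be a critical point with pattern $P$ and residual $r$.

Assume $r\ne0$. Enlarge $S$ to $S'$ by adding each $i\notin S$ with $|A_i^Tr|=\lambda$, and put $s_i=A_i^Tr/\lambda$ for these indices. For $P'=(S',E,s)$, condition \eqref{crit} gives $H_{P'}x_{S'}=g_{P'}$ and $A_i^T(r/\lambda)=s_i$ on $S'\setminus E$. Hence $A_{S'\setminus E}$ has independent columns and $H_{P'}$ is nonsingular. If $x$ is regular, then $P'=P$ and $x$ has type (I). Otherwise $x_i\in\{0,\pm\omega,\pm\lambda\tau\}$ for some $i\in S'\setminus E$. Put $u=H_{P'}^{-1}e_i$, so that $x_i=u^Tg_{P'}$. We have $A_{S'}u\ne0$, since otherwise $e_i=-\gamma I_Eu$, whereas $i\notin E$. Thus $u^Tg_{P'}$ is a nonconstant affine function of $b$, and $b$ lies in one of finitely many hyperplanes.

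Assume $r=0$. By \eqref{crit}, $x_S$ belongs to
\[
\Omega=\{y\in\R^S:\ \sgn(x_i)y_i\ge\lambda\tau\text{ for all }i\in S\},
\]
so $b\in A_S\Omega$. There are finitely many polyhedra $A_S\Omega$, and their boundaries in $\R^n$ lie in finitely many hyperplanes. Outside these hyperplanes, $b$ is an interior point of $A_S\Omega$. Then $A_S$ has rank $n$. Moreover $b=A_Sy$ for an interior point $y$ of $\Omega$, because a linear map sends the relative interior of a convex set onto the relative interior of its image \cite[Theorem 6.6]{rock}. If $|S|=n$, then $x_S=y$ and $x$ has type (I). If $|S|>n$, the segment from $y$ to $x_S$ shows that $x$ has type (II).

The set of $(A,\tau,b)$ where the property fails is semialgebraic by the Tarski--Seidenberg theorem, hence measurable. By Fubini's theorem, it remains to verify the two hypotheses almost everywhere.

For fixed $A$, $\det H_P$ is a polynomial in $\gamma$ in which $\gamma^{|E|}$ has coefficient $\pm\det(A_{S\setminus E}^TA_{S\setminus E})$. So \eqref{N} holds for all but finitely many $\tau$.

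Now fix $\tau$. For almost every $A$, any $\min(n,p)$ columns are independent. Given $n+1$ equations $A_i^Tz=s_i$ with $s_i\in\{-1,0,1\}$, the first $n$ then determine $z$. If $z\neq0$, the last equation confines its column to a null subset of the sphere. Thus almost every $A$ is in general position.

For \eqref{N}, note that $\det H_P$ is analytic on the connected manifold $(\mathbb S^{n-1})^p$. It suffices to find one point where it is nonzero, given that $|S\setminus E|\le n$. Choose the columns in $S\setminus E$ to be $e_1,e_2,\dots$, and all columns in $E$ to be $e_1$. Let $H_Pu=0$ and $J=\{i\in S:A_i=e_1\}$. Then $u$ vanishes off $J$, and $\gamma\mathbf 1_{\{i\in E\}}u_i=\Sigma$ for $i\in J$, where $\Sigma=\sum_{j\in J}u_j$. If $J\not\subseteq E$, this gives $\Sigma=0$. If $J\subseteq E$, summation gives $\gamma\Sigma=|J|\Sigma$, so again $\Sigma=0$. Since $|J\setminus E|\le1$, it follows that $u=0$.
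\end{proof}

\subsection{Preliminaries on the Gauss--Seidel matrix}
For a pattern $P$ write $H_P=D+U_S+U_S^T$. Here $U_S$ is the principal submatrix of $U$ on $S$, and $D$ is diagonal with entries $d_i=1-\gamma\mathbf 1_{\{i\in E\}}>0$. The Gauss--Seidel matrix of $P$ is
\[
G_P=-(D+U_S^T)^{-1}U_S .
\]
For $v\in\R^S$, let $\pi_v$ be the monic polynomial of least degree with $\pi_v(G_P)v=0$. It divides every polynomial that annihilates $v$ in this sense. Linear dependence is unaffected by field extension, so $\pi_v$ can be computed over any field containing the entries of $G_P$ and $v$.

The next facts are classical. They come from the proof of the Ostrowski--Reich theorem; see \cite{varga}.

\begin{Proposition}\label{gs}
Write $G=G_P$ and $H=H_P$, and let $v\in\R^S$.
\begin{enumerate}[(a)]
\item $G^kv\to0$ if and only if all roots of $\pi_v$ lie in the open unit disc.
\item If $G^kv\to0$ and $v\ne0$, then $v^THv>0$.
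\item If $H$ is nonsingular, then $G$ has no eigenvalue of modulus one.
\end{enumerate}
\end{Proposition}
\begin{proof}
Part (a) holds because $\pi_v$ is the characteristic polynomial of $G$ on the span of $v,Gv,G^2v,\dots$.

The vector $Gv$ is obtained from $v$ by minimizing $v^THv$ over each coordinate in turn. A step of length $h$ in coordinate $i$ lowers this form by $d_ih^2$. Treating real and imaginary parts separately, we get, for complex $v$ as well,
\[
\bar v^THv-\overline{Gv}^{\,T}H\,Gv=\sum_id_i|(v-Gv)_i|^2 .
\]
Summing along the orbit of $v$ proves (b). If $Gv=\mu v$ with $|\mu|=1$, the left side is zero. Then $Gv=v$, which means $Hv=0$. This proves (c).
\end{proof}

We also need a standard identification property; compare \cite{klop,skglm}.

\begin{Proposition}\label{ident}
Suppose $x^k\to x^*$, where $x^*$ is a regular critical point with pattern $P$. Then there is $k_0$ such that, for all $k\ge k_0$, the point $x^k$ has pattern $P$ and
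\begin{equation}\label{lin}
x_S^{k+1}-x_S^*=G_P(x_S^k-x_S^*).
\end{equation}
If $H_P$ is positive definite, then $x^*$ is a strict local minimizer and $|S|\le n$.
\end{Proposition}
\begin{proof}
Let $r=b-Ax^*$. For $i\notin S$ we have $c_i^k\to A_i^Tr\in(-\lambda,\lambda)$, so $x_i^k=0$ eventually. For $i\in S$, the number $x_i^*$ is interior to a quadratic piece of $\rho$. Hence the pattern is eventually $P$. Proposition \ref{descent} and \eqref{piece} then give $H_P(x_S^{k+1}-x_S^*)=U_S(x_S^{k+1}-x_S^k)$, which is \eqref{lin}. For small $h$,
\[
F(x^*+h)-F(x^*)\ge\tfrac12h_S^TH_Ph_S+\sum_{i\notin S}\bigl(\lambda-|A_i^Tr|-O(\|h\|)\bigr)|h_i|.
\]
This proves strict local minimality when $H_P\succ0$. In that case $A_S^TA_S\succeq H_P\succ0$, so $|S|\le n$.
\end{proof}

Last, we prove the key algebraic fact. We parametrize unit vectors other than $-e_n$ by stereographic projection:
\begin{equation}\label{stereo}
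A_i=\frac{a_i}{N_i},\quad a_i=(2t_i,\,1-\|t_i\|^2),\quad N_i=1+\|t_i\|^2,\quad t_i\in\R^{n-1}.
\end{equation}

\begin{Proposition}\label{irr}
Let $n\ge3$, fix $\gamma\in(0,1)$, and let $P$ be a pattern with $|S|\ge2$. Regard the coordinates of $t=(t_i)_{i\in S}$ as indeterminates. Then
\[
\det(\mu I-G_P)=\mu(\mu-1)^{\ell}\varphi(\mu),
\]
where $\ell\ge0$, the polynomial $\varphi$ is irreducible over the field $\R(t)$, and $\varphi(0)\neq0$.
\end{Proposition}
\begin{proof}
Let $S=\{1,\dots,m\}$, and put
\[
\chi(\mu)=\det\bigl(\mu(D+U_S^T)+U_S\bigr)=\det D\cdot\det(\mu I-G_P).
\]
For $J\subseteq S$, let $\chi_J$ be the corresponding principal minor.

\emph{Step 1: the lowest coefficient.} In the expansion of $\chi$, a permutation $\varsigma$ contributes one factor $\mu$ for each $i$ with $\varsigma(i)\le i$. The index $i=m$ always qualifies. It is the only such index precisely for the cycle $1\to2\to\dots\to m\to1$. Reading indices modulo $m$, we obtain
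\begin{equation}\label{low}
\chi(\mu)=(-1)^{m-1}\mu\prod_{i=1}^mA_i^TA_{i+1}+O(\mu^2).
\end{equation}
If $m=2$, then $\chi/\mu$ has degree one and we are done. Let $m\ge3$ and
\[
\Psi(\mu,t)=\mu^{-1}\chi(\mu)\prod_{i=1}^mN_i^2 .
\]
Multiplying row $i$ and column $i$ of the determinant by $N_i$ shows that $\Psi\in\R[\mu,t]$, with degree at most $4$ in each block $t_i$. Its leading coefficient in $\mu$ is $\det D\prod_iN_i^2$, which has no real zero. By \eqref{low},
\[
\Psi(0,t)=\pm\prod_{i=1}^m\kappa_i,\qquad
\kappa_i=4t_i^Tt_{i+1}+(1-\|t_i\|^2)(1-\|t_{i+1}\|^2).
\]

Each $\kappa_i$ is irreducible in $\R[t]$. Indeed, a factor free of $t_i$ divides both $1-\|t_{i+1}\|^2$ and the coordinates of $t_{i+1}$, so it is constant. Two factors of degree one in $t_i$ would, at $t_{i+1}=0$, express $\|t_i\|^2$ as a product of real linear forms. This is impossible since $n-1\ge2$. The $\kappa_i$ involve different pairs of blocks, so they are pairwise coprime.

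\emph{Step 2: only one factor depends on $t$.} Factor $\Psi$ into irreducibles in $\R[\mu,t]$. Each $\kappa_i$ divides the value at $\mu=0$ of exactly one factor. We claim that this factor is the same for $\kappa_{i-1}$ and $\kappa_i$.

Take $A_i=e_2$ and $A_j=e_1$ for all $j\ne i$, so that $\kappa_{i-1}=\kappa_i=0$. If the two factors were different, $\chi$ would vanish to order at least three at $\mu=0$. But here $\chi=\mu d_i\chi_{S\setminus\{i\}}$, and \eqref{low} applied to $S\setminus\{i\}$ shows that the order is exactly two. This proves the claim.

So there is one irreducible factor $\Psi_1$ such that $\Psi_1(0,t)$ is a nonzero multiple of $\prod_i\kappa_i$. This product has degree $4$ in every block $t_i$. Since degrees add under multiplication,
\[
\Psi(\mu,t)=\Psi_1(\mu,t)R(\mu)
\]
with $R$ independent of $t$. The factor $\Psi_1$ has positive degree in $\mu$. Otherwise it would divide the leading coefficient of $\Psi$, although $\Psi_1(0,t)$ has real zeros. By Gauss's lemma, $\Psi_1$ is irreducible over $\R(t)$.

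\emph{Step 3: the only possible root of $R$ is $1$.} Clearly $R(0)\ne0$. Suppose $R(\mu_0)=0$ with $\mu_0\in\mathbb C\setminus\{0,1\}$. Then $\chi(\mu_0)=0$ for every choice of columns. If all columns in a nonempty set $J$ are equal, then
\begin{equation}\label{equal}
(\mu-1)\chi_J(\mu)=\mu\prod_{i\in J}(d_i\mu-1)-\prod_{i\in J}(d_i\mu-\mu).
\end{equation}
To see this, add $z$ to every entry of the matrix. The determinant is affine in $z$, and the matrix is triangular for $z=-1$ and for $z=-\mu$. Note also that $\chi=\chi_J\chi_{S\setminus J}$ if the columns equal $e_1$ on $J$ and $e_2$ on $S\setminus J$.

Suppose $E\ne S$. Taking all columns equal, \eqref{equal} forces $E\neq\emptyset$ and $\mu_0=1/(1-\gamma)$. Now split the columns with $J=E$. Then
\[
(\mu_0-1)^2\chi(\mu_0)=-(-\gamma\mu_0)^{|E|}\,\mu_0(\mu_0-1)^{|S\setminus E|}\ne0,
\]
a contradiction.

Suppose $E=S$, and put $\alpha=(1-\gamma)\mu_0-1$ and $\beta=-\gamma\mu_0\neq0$. Taking all columns equal gives $\mu_0\alpha^m=\beta^m$. Splitting off one column gives $\mu_0\alpha^{m-1}=\beta^{m-1}$. Hence $\alpha=\beta$, that is, $\mu_0=1$, again a contradiction.

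Thus $R$ is a constant multiple of $(\mu-1)^\ell$, and we take $\varphi$ to be $\Psi_1$ divided by its leading coefficient.
\end{proof}

\subsection{Linear convergence for all data}
Let $L=\|U\|$ be the spectral norm of $U$. Let $\sigma>0$ be the smallest absolute value of a nonzero eigenvalue of any of the matrices $H_P$. Define
\[
\nu=\frac{L}{\sqrt{L^2+(1-\gamma)\sigma}}\in[0,1).
\]
This number depends only on $A$ and $\gamma$.

\begin{Theorem}\label{T1}
For the MCP and SCAD penalties and all $A$, $b$, $\lambda$, $\tau$ and $x^0$, the following hold.
\begin{enumerate}[(a)]
\item $F(x^k)$ decreases to a limit $F_\infty$, and for all large $k$,
\[
F(x^{k+1})-F_\infty\le\nu^2\bigl(F(x^k)-F_\infty\bigr).
\]
\item $\{x^k\}$ has finite length and converges to a critical point $x^*$. There is $C>0$ such that $\|x^k-x^*\|\le C\nu^k$ for all large $k$.
\end{enumerate}
\end{Theorem}

The proof replaces compactness by the finiteness of the set of critical values. This idea goes back to the error bound analysis of quadratic problems in \cite{luotseng,tsengyun}. Treating the quadratic pieces one at a time is as in \cite{lipong}.

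\begin{proof}
(a) Put $\delta_k=\|x^{k+1}-x^k\|$. Since $F\ge0$, Proposition \ref{descent} shows that $F(x^k)$ decreases to a limit and that $\delta_k\to0$. If $P$ is the pattern of $x^{k+1}$, the same proposition and \eqref{piece} give
\begin{equation}\label{res}
\|H_Px_S^{k+1}-g_P\|\le L\delta_k.
\end{equation}
The left side is at least the distance from $g_P$ to $\range H_P$. Hence, for large $k$, only patterns with $g_P\in\range H_P$ occur.

For each such pattern fix $y_P$ with $H_Py_P=g_P$, and let $F_P$ be the value at $y_P$ of the quadratic in \eqref{piece}. With $h=x_S^{k+1}-y_P$, the spectral theorem and \eqref{res} yield
\[
|F(x^{k+1})-F_P|=\tfrac12|h^TH_Ph|\le\frac{\|H_Ph\|^2}{2\sigma}\le\frac{L^2\delta_k^2}{2\sigma}.
\]
The right side tends to zero, and there are finitely many values $F_P$. So for all large $k$ the pattern of $x^{k+1}$ has $F_P=F_\infty$. With $\Delta_k=F(x^k)-F_\infty$, Proposition \ref{descent} now gives
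\[
\Delta_{k+1}\le\frac{L^2}{(1-\gamma)\sigma}(\Delta_k-\Delta_{k+1}),
\]
which is the claim.

(b) We have $\delta_k^2\le2\Delta_k/(1-\gamma)$, so $\delta_k=O(\nu^k)$ by (a). Summation gives finite length, convergence and the rate. By continuity of $\mathcal T$, no coordinate update changes $x^*$, so $x^*$ is critical.
\end{proof}

\subsection{Local minimality and the exact rate}
\begin{Theorem}\label{T2}
Let $n\ge3$, and fix the penalty, $\lambda$, $\tau$ and $x^0$. For almost every $(A,b)$, the limit $x^*$ of CD and its pattern $P=(S,E,s)$ have the following properties.
\begin{enumerate}[(a)]
\item If $|S|\le n$, then $x^*$ is regular. If $|S|>n$, then $x^*$ is saturated. It is then a limit of local minimizers with the same support, fitted values and objective value, and is itself a local minimizer if it is regular.
\item If $x^*$ is regular, then $x^k$ has pattern $P$ for all large $k$. If $|S|\le1$, then $x^k=x^*$ for all large $k$.
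\item If $x^*$ is regular and $|S|\ge2$, then
\[
\varrho=\max\{|\mu|:\ \mu\neq1\text{ is an eigenvalue of }G_P\}
\]
lies in $(0,1)$, and there are $c,C>0$ such that
\[
c\,\varrho^k\le\|x^k-x^*\|\le C\varrho^k\qquad\text{for all }k\ge0.
\]
\item If $|S|\le n$, then $H_P$ is positive definite and $x^*$ is a strict local minimizer of $F$. In this case the number $\varrho$ in (c) is the spectral radius of $G_P$.
\end{enumerate}
\end{Theorem}

The condition $|S|\le n$ is automatic if $p\le n$. By (a), it also holds as soon as $F(x^k)<(n+1)\rho_\infty$ for one $k$. For $x^0=0$ it is therefore enough that $\|b\|^2<2(n+1)\rho_\infty$. The theorem applies with probability one to, for example, a nondegenerate Gaussian design with normalized columns and independent Gaussian noise.

\begin{proof}
Let $\Bbbk$ be the countable field generated over $\Q$ by $\lambda$, $\tau$ and the entries of $x^0$. There are countably many nonzero polynomials over $\Bbbk$, and each vanishes on a null set. We may therefore assume that $A$ has the form \eqref{stereo} and that the coordinates of $(t_1,\dots,t_p,b)$ are algebraically independent over $\Bbbk$. We also assume the property in Proposition \ref{dich}.

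\medskip
(a), (b) We treat the two types in Proposition \ref{dich} separately. A point of type (II) has $|S|>n$ and has the properties listed in (a) for that case. A point of type (I) is regular, and we show in (d) that it has $|S|\le n$. This will give (a). Part (b) follows from Proposition \ref{ident}, because a point with $|S|\le1$ has type (I), and $G_P=0$ when $|S|=1$.

\medskip
(c) Write $G=G_P$, take $k_0$ from Proposition \ref{ident}, and put $w^k=x_S^{k+1}-x_S^k$. Then $w^{k+1}=Gw^k$ for $k\ge k_0$. Let $w=w^{k_0+1}$. Each branch of \eqref{thr} is affine with coefficients in $\Bbbk$. Hence every entry of every iterate is the value at $(A,b)$ of a polynomial over $\Bbbk$.

\emph{Step 1: $w\neq0$.} Suppose $w=0$. Then $x^{k_0+1}=x^*$, so there is a vector $X$ of polynomials over $\Bbbk$ with
\begin{equation}\label{id}
H_P\,X(A,b)=g_P
\end{equation}
at the given data. By algebraic independence, \eqref{id} is an identity in $(t,b)$. By continuity, it holds for every $A$ with unit columns and every $b$, with $P$ kept fixed. Subtracting the identity at $b=0$ gives
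\[
H_P\bigl(X(A,b)-X(A,0)\bigr)=A_S^Tb .
\]
The map $X$ is bounded on the compact set where $A$ has unit columns and $\|b\|\le1$. Taking the inner product with $u$ and the supremum over such $b$, we find a constant $M$ with
\begin{equation}\label{bound}
\|A_Su\|\le M\|H_Pu\|\qquad\text{for all such $A$ and all }u\in\R^S.
\end{equation}

Choose distinct $i,j\in S$ and $\varepsilon\in(0,1)$. Take $A_i,A_j$ in the span of $e_1,e_2$ with $A_i^TA_j=(1-\varepsilon)\sqrt{d_id_j}$, and let all other columns equal $e_3$. For $u=d_i^{-1/2}e_i-d_j^{-1/2}e_j\in\R^S$ we have
\[
H_Pu=\varepsilon\bigl(\sqrt{d_i}\,e_i-\sqrt{d_j}\,e_j\bigr),\qquad
\|A_Su\|^2\ge u^TH_Pu=2\varepsilon .
\]
This contradicts \eqref{bound} as $\varepsilon\to0$.

\emph{Step 2: every eigenvalue other than $0$ and $1$ is present in $w$.} The entries of $G$ and $w$ lie in the subfield $K\subset\R$ generated over $\Bbbk$ by the given values of $(t,b)$. By algebraic independence, $K$ is isomorphic to the field of rational functions $\Bbbk(t,b)$.

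The polynomial $\varphi$ of Proposition \ref{irr} has coefficients in $\Bbbk(t)$, since $\det(\mu I-G_P)$ does. Irreducibility is preserved by adjoining indeterminates and by passing to a subfield that contains the coefficients. So at the given data,
\[
\det(\mu I-G)=\mu(\mu-1)^\ell\varphi(\mu),
\]
with $\varphi$ irreducible over $K$ and $\varphi(0)\neq0$.

Since $w=Gw^{k_0}$, the Cayley--Hamilton theorem shows that $\pi_w\in K[\mu]$ divides $(\mu-1)^\ell\varphi$. Since $G^kw\to0$, all roots of $\pi_w$ lie in the open unit disc. Thus $\pi_w$ divides $\varphi$. By Step 1 it is not constant, so $\pi_w=\varphi$.

\emph{Step 3: the rate.} The roots $\mu_1,\dots,\mu_q$ of $\varphi$ are nonzero, and they are distinct because $\varphi$ is irreducible. By Step 2 they lie in the open unit disc. Hence $\varrho=\max_j|\mu_j|\in(0,1)$. Since $\pi_w=\varphi$, we can write $w=\sum_jv_j$ with $Gv_j=\mu_jv_j$ and every $v_j\ne0$. For $k>k_0$,
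\[
x_S^*-x_S^k=\sum_{l\ge k}w^l=\sum_{j=1}^q\frac{\mu_j^{\,k-k_0-1}}{1-\mu_j}\,v_j .
\]
The $v_j$ are linearly independent, so the norm of this vector lies between two positive multiples of $\varrho^k$. No earlier iterate equals the fixed point $x^*$, so the constants can be adjusted to cover all $k\ge0$.

\medskip
(d) Let $x^*$ have type (I). If $|S|\le1$, then $H_P=D$ is positive definite. If $|S|\ge2$, then $1$ is not an eigenvalue of $G_P$, by Proposition \ref{gs}(c). So the spectral radius of $G_P$ is $\varrho$, which is less than one by (c). Then $G_P^kv\to0$ for every $v$, and $H_P$ is positive definite by Proposition \ref{gs}(b). By Proposition \ref{ident}, $x^*$ is a strict local minimizer and $|S|\le n$. This proves (d) and completes the proof of (a).
\end{proof}

\subsection{Local minimality for a fixed design}
A given design may lie in the null set discarded above. In that case we can vary the concavity parameter instead.

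\begin{Theorem}\label{T3}
Let $A$ be in general position, and fix the penalty, $\lambda$ and $x^0$. For almost every $(\tau,b)$, the limit $x^*$ of CD satisfies one of the following.
\begin{enumerate}[(a)]
\item It is a regular strict local minimizer, $H_P$ is positive definite, and $|S|\le n$.
\item It is saturated, and is a limit of local minimizers with the same support, fitted values and objective value.
\end{enumerate}
In particular, if $A$ has full column rank, then (a) holds for almost every $(\tau,b)$.
\end{Theorem}
\begin{proof}
We use $\gamma\in(0,1)$ as the parameter in place of $\tau$, and write $\gamma_0$ for its actual value. Call a pattern \emph{independent} if $A_{S\setminus E}$ has independent columns. For such a pattern, $H_P(\gamma)$ is singular for only finitely many $\gamma$, as in the proof of Proposition \ref{dich}. Every nonzero $u\in\ker H_P(\gamma)$ satisfies
\begin{equation}\label{ker}
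I_Eu\ne0,\qquad\|A_Su\|^2=\gamma\|I_Eu\|^2 .
\end{equation}
Indeed, the equality is $u^TH_Pu=0$, and $I_Eu=0$ would then give a dependence among the columns of $A_{S\setminus E}$.

For each independent pattern and each $\gamma_1\in(0,1)$ at which $H_P$ is singular, choose one such $u$. By \eqref{ker}, $A_Su\neq0$, so $u^Tg_P(\gamma_1)=0$ defines a hyperplane of responses $b$. We discard these finitely many hyperplanes. After discarding a further null set, we may assume that the property in Proposition \ref{dich} holds and that $\gamma_0$ is transcendental over $\Bbbk=\Q(\lambda,x^0,A,b)$.

Type (II) gives (b). Let $x^*$ have type (I) and pattern $P$, and write $H(\gamma)$, $g(\gamma)$, $G(\gamma)$ for the objects attached to $P$. By Proposition \ref{ident}, it suffices to show that $H(\gamma_0)$ is positive definite. Suppose it is not. Since $H(\gamma_0)$ is nonsingular and $H(0)\succeq0$, we have $E\ne\emptyset$, and there is a largest $\gamma_1\in[0,\gamma_0)$ at which $H$ is singular.

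\emph{Step 1: a pole at $\gamma_1$.} We claim that $g(\gamma_1)\notin\range H(\gamma_1)$. For $\gamma_1>0$ this holds by the choice of $b$. For $\gamma_1=0$, the contrary would give $s=A_S^Tz$ for some $z$, and $z\ne0$ because $E\neq\emptyset$. General position would then make $H(0)=A_S^TA_S$ nonsingular, a contradiction.

Let $Z=\ker H(\gamma_1)$, and let $B$ be the compression of $I_E$ to $Z$. By \eqref{ker}, $B$ is positive definite. With respect to $Z\oplus Z^\perp$,
\[
H(\gamma_1+\varepsilon)=\begin{pmatrix}-\varepsilon B&O(\varepsilon)\\O(\varepsilon)&H'+O(\varepsilon)\end{pmatrix},
\]
where $H'$ is invertible. Block inversion gives $\varepsilon H(\gamma_1+\varepsilon)^{-1}\to\operatorname{diag}(-B^{-1},0)$. Since $g(\gamma_1)$ has a nonzero component in $Z$,
\begin{equation}\label{pole}
g(\gamma)^TH(\gamma)^{-1}g(\gamma)\to-\infty\qquad\text{as }\gamma\downarrow\gamma_1 .
\end{equation}

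\emph{Step 2: convergence persists on $(\gamma_1,\gamma_0]$.} Take $k_0$ from Proposition \ref{ident}. Let $\mathcal R=\Bbbk[\gamma,(1-\gamma)^{-1}]$, a unique factorization domain whose elements are continuous on $[0,1)$. Follow the branches of \eqref{thr} that CD used in its first $k_0$ sweeps, but leave $\gamma$ as a variable. This gives $y(\gamma)\in\mathcal R^S$ with $y(\gamma_0)=x_S^{k_0}$. Put
\[
v(\gamma)=y(\gamma)-H(\gamma)^{-1}g(\gamma),
\]
and let $\pi(\mu;\gamma)$ be the monic minimal polynomial of $v(\gamma)$ under $G(\gamma)$ over $\Bbbk(\gamma)$. It divides the characteristic polynomial of $G(\gamma)$, which is monic with coefficients in $\mathcal R$. By Gauss's lemma, $\pi$ and its cofactor have coefficients in $\mathcal R$. Thus, for $\gamma\in[0,1)$, the roots of $\pi(\cdot;\gamma)$ depend continuously on $\gamma$ and are eigenvalues of $G(\gamma)$.

Because $\gamma_0$ is transcendental over $\Bbbk$, $\pi(\cdot;\gamma_0)$ is the minimal polynomial of $v(\gamma_0)=x_S^{k_0}-x_S^*$. By \eqref{lin} and Proposition \ref{gs}(a), its roots lie in the open unit disc. By Proposition \ref{gs}(c), no root meets the unit circle while $\gamma\in(\gamma_1,\gamma_0]$. The identity $\pi(G(\gamma);\gamma)v(\gamma)=0$ holds on this interval. Hence $G(\gamma)^kv(\gamma)\to0$ for every $\gamma\in(\gamma_1,\gamma_0]$.

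\emph{Step 3: contradiction.} By Proposition \ref{gs}(b), on this interval
\[
0\le v^THv=y^THy-2g^Ty+g^TH^{-1}g .
\]
The first two terms on the right stay bounded as $\gamma\downarrow\gamma_1$. This contradicts \eqref{pole}.
\end{proof}

\begin{Remark}
Theorems \ref{T2} and \ref{T3} also cover warm starts. Suppose that $x^0$ is obtained from a fixed vector by finitely many coordinate updates, with the same $\tau$ and with regularization parameters from a fixed countable grid. The number and order of these updates may depend on the data. Once the grid is adjoined to $\Bbbk$, the iterates have the same polynomial form as before, and both proofs apply unchanged.
\end{Remark}

Some condition on the design is necessary, and it is not enough that any $n$ columns be independent.

\begin{Example}\label{ex}
Let $A_1=(1,-1)^T/\sqrt2$, $A_2=(1,0)^T$ and $A_3=(0,1)^T$. Let $x^0=0$ and $b=(\beta+\eta,\beta-\eta)^T$, where
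\[
\sqrt2\,\eta>\lambda\tau,\qquad\lambda+\omega<\beta<\lambda\tau .
\]
The first sweep gives $x^*=(\sqrt2\eta,\mathcal T(\beta),\mathcal T(\beta))^T$, and later sweeps do not change it. For $h=(\sqrt2,-1,1)^T$ we have $Ah=0$, and $F(x^*+\varepsilon h)=F(x^*)-\gamma\varepsilon^2$ for small $\varepsilon$. So CD stops at an unsaturated saddle point for a nonempty open set of $(\tau,b)$. Appending zero rows to $A$ shows that ``almost every $A$'' in Theorem \ref{T2} cannot be replaced by ``every $A$''.
\end{Example}

\section{Conclusion}
CD for MCP/SCAD penalized least squares converges linearly for all data, with no accumulation point assumption. For almost all data and any fixed initial point, a limit with at most $n$ nonzero entries is a strict local minimizer. If it has at least two nonzero entries, the Gauss--Seidel spectral radius is the exact rate.

For generic data, one case remains open: an interpolating limit with more than $n$ nonzero entries, one of which has absolute value exactly $\lambda\tau$. We have shown that such a point is a limit of local minimizers, but not whether CD can converge to one for a set of data of positive measure. Bounding the number of sweeps needed to identify the final pattern is another natural question.

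\end{document}
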